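# Global Convergence of the Conic Trust-Region Method with Degenerating Jacobians and Unbounded Horizontal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Sun and Yuan for the conic trust-region method with equality constraints rests on uniform bounds for the inverse Jacobians, the model matrices and the products $\|h_k\|\Delta_k$ of horizontal vectors and radii. We replace them by monotone bounds that may grow simultaneously and that let the poles of the model enter the trust region. We assume that the first derivatives are Lipschitz continuous, that the subproblems are solvable, and that the objective values, gradients and radii stay bounded. The constraint violation then has lower limit zero on every infinite run if and only if an explicit series formed from the bounds diverges. We also estimate the least KKT residual among the first $N$ iterates and deduce a sufficient condition for the residuals to have lower limit zero. This condition is necessary for all power-law bounds, and whenever the Jacobian bound or the matrix bound is uniform. In particular, the theorem of Sun and Yuan on reduced gradients, stated under $\|h_k\|\Delta_k<\delta<1$, holds exactly when $\delta<1-\eta$, where $\eta$ is the threshold in the radius update.

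**Keywords:** trust-region method, conic model, equality constraints, degenerate Jacobian, worst-case complexity

**AMS subject classification:** 65K05, 90C30, 90C60

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. Let $g=\nabla f$, and let $A$ be the $n\times m$ matrix of constraint gradients. A subscript $k$ denotes evaluation at the iterate $x_k$. The columns of $Z_k$ form an orthonormal basis of the null space of $A_k^{\mathrm T}$, and $\chi_k=\|Z_k^{\mathrm T}g_k\|$.

The conic model of Davidon [7] is

$$\psi_k(s)=\frac{g_k^{\mathrm T}s}{1-h_k^{\mathrm T}s}+\frac12\,\frac{s^{\mathrm T}B_ks}{(1-h_k^{\mathrm T}s)^2}, \tag{1.2}$$

where $B_k$ is symmetric and $h_k$ is the horizontal vector. Di and Sun [9] used it in a trust-region method for unconstrained problems. Sun and Yuan [18] treated (1.1) by minimizing $\psi_k$ over a ball of radius $\Delta_k$, subject to linearized constraints relaxed as in Vardi [20] and Byrd, Schnabel and Shultz [2]. They assume that $f$ and $c$ are $C^2$, that $\{x_k\}$, $\{B_k\}$ and $\{(A_k^{\mathrm T}A_k)^{-1}\}$ are bounded, and that

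$$\|h_k\|\Delta_k<\delta<1. \tag{1.3}$$

Their main result [18, theorems 3.5 and 3.6] states that $c_k\to0$ and $\liminf\chi_k=0$.

A uniform bound on $(A_k^{\mathrm T}A_k)^{-1}$ is standard for methods of this type. It is used by Powell and Yuan [16], by Dennis, El-Alem and Maciel [8], and in the complexity analysis of Curtis, O'Neill and Robinson [6]. Analyses that omit it, such as those of El-Alem [11], Byrd, Gilbert and Nocedal [1] and O'Neill and Tang [14], allow singular or infeasible stationary points as outcomes.

Unbounded model matrices are well understood when there are no nonlinear equality constraints. Powell [15] allowed linear growth, and Toint [19] allowed monotone bounds whose reciprocals have a divergent sum. Complexity estimates and extensions are given in [10,12,17]. For conic models, Ni [13] studied subproblems in which the hyperplane $h_k^{\mathrm T}s=1$ meets the trust region. Zhu, Ni and Dang [23] proved convergence in that setting for unconstrained problems with bounded $h_k$ and $B_k$.

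We ask how fast the Jacobians, the horizontal vectors and the matrices may deteriorate together before the method of [18] fails. Let $b_k$ be the least-norm solution of $A_k^{\mathrm T}b+c_k=0$, and measure the KKT residual by

$$\zeta_k=\min\big\{1,\ \max\{\chi_k,\|c_k\|_1^{1/2}\}\big\}.$$

Let $\eta\in(0,1)$ be the value of the reduction ratio below which the radius is decreased. We suppose that

$$\|b_k\|\le\kappa_k\|c_k\|_1,\qquad \|B_k\|\le\beta_k,\qquad \|h_k\|\le\frac{1-\eta-\gamma_k}{\Delta_k}+\frac{H_k}{\zeta_k}, \tag{1.4}$$

where $\kappa_k\ge1$, $\beta_k\ge1$ and $H_k\ge0$ are nondecreasing, and $\gamma_k\in(0,1-\eta]$ is nonincreasing. The first inequality holds if $\|(A_k^{\mathrm T}A_k)^{-1}\|\le\kappa_k^2$, but it does not require full rank. With $\beta_0=1$, define

$$M_k=\frac{\kappa_k(\kappa_k\beta_k+H_k)}{\gamma_k},\qquad T_N=\sum_{k=1}^N\frac1{M_k},\qquad \Lambda_N=1+\sum_{k=1}^N\frac{\log(\beta_k/\beta_{k-1})}{\kappa_k}. \tag{1.5}$$

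Assume that the subproblems are solvable, that $g$ and $A$ are Lipschitz continuous, and that $\{f_k\}$, $\{g_k\}$ and $\{\Delta_k\}$ are bounded. We prove that

$$\min\Big\{1,\min_{k\le N}\|c_k\|_1\Big\}\le\frac{C}{T_N},\qquad \min_{k\le N}\zeta_k^2\le\frac{C\Lambda_N}{T_N}, \tag{1.6}$$

where $C$ does not depend on the four sequences in (1.4). The iterates and the penalty parameter may be unbounded.

We then show that $T_N\to\infty$ is necessary and sufficient for guaranteeing $\liminf\|c_k\|=0$. If $\{\kappa_k\}$ or $\{\Lambda_N\}$ is bounded, then $\limsup T_N/\Lambda_N=\infty$ is necessary and sufficient for guaranteeing $\liminf\zeta_k=0$. We know of no earlier necessary and sufficient growth condition for the Jacobians or the horizontal vectors of such a method.

Our results also correct three statements of [18].

- Its theorem 3.6 holds if and only if $\delta<1-\eta$.
- The full limit in its theorem 3.5 can fail if every step that decreases the merit function is accepted.
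- Its remark that linear growth of $\|B_k\|$ suffices is false, even for $h_k=0$.

The symbol $\|\cdot\|$ denotes the Euclidean norm, $e_i$ is the $i$th coordinate vector, and $s^{(i)}=e_i^{\mathrm T}s$.

Section 2 describes the algorithm, and section 3 proves convergence. Section 4 proves necessity and gives the counterexamples. Section 5 discusses what remains open.

## 2. The algorithm

With the convention $1/0=\infty$, put

$$\overline\Delta_k=\min\Big\{\Delta_k,\frac1{\|h_k\|}\Big\},\qquad \theta_k=\min\Big\{1,\frac{\tau\overline\Delta_k}{\|b_k\|}\Big\}, \tag{2.1}$$

where $\tau\in(0,1)$. The trial step $s_k$ is a global solution of

$$\min\ \psi_k(s)\quad\text{s.t.}\quad A_k^{\mathrm T}s+\theta_kc_k=0,\quad \|s\|\le\Delta_k,\quad h_k^{\mathrm T}s<1. \tag{2.2}$$

If $\|h_k\|\Delta_k<1$, then $\overline\Delta_k=\Delta_k$, the last constraint is redundant, and (2.2) is exactly the subproblem of [18]. Thus (2.1) and (2.2) only extend that method to horizontal vectors excluded there.

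We assume throughout that $b_k$ and $s_k$ exist. The vector $b_k$ exists if $A_k$ has full column rank. Then $p_k=\theta_kb_k$ is feasible for (2.2). A solution $s_k$ exists if $\|h_k\|\Delta_k<1$. It also exists if $B_k$ is positive definite, since then $\psi_k(s)\to+\infty$ as $h_k^{\mathrm T}s\to1$.

The decrease in the linearized constraint violation is

$$y_k=\|c_k\|_1-\|c_k+A_k^{\mathrm T}s_k\|_1=\theta_k\|c_k\|_1 .$$

By (1.4) and (2.1),

$$\|p_k\|\le\kappa_ky_k,\qquad y_k\ge\min\big\{\|c_k\|_1,\ \tau\overline\Delta_k/\kappa_k\big\}. \tag{2.3}$$

The merit function is $\phi_\sigma(x)=f(x)+\sigma\|c(x)\|_1$. As in [18], the penalty parameter is

$$\sigma_k=\begin{cases}\sigma_{k-1}&\text{if }\psi_k(s_k)\le\frac12\sigma_{k-1}y_k,\\ \max\{2\sigma_{k-1},\,2\psi_k(s_k)/y_k\}&\text{otherwise.}\end{cases} \tag{2.4}$$

If $y_k=0$, then $s=0$ is feasible and the first case applies. Define

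$$\mathrm{Ared}_k=\phi_{\sigma_k}(x_k)-\phi_{\sigma_k}(x_k+s_k),\qquad \mathrm{Pred}_k=\sigma_ky_k-\psi_k(s_k),\qquad \rho_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}.$$

Formula (2.29) of [18] has the linearized constraints in $\mathrm{Ared}_k$. We read this as a misprint, since that quantity is introduced and used as the true reduction of the merit function.

Rule (2.4) gives $\psi_k(s_k)\le\frac12\sigma_ky_k$, and hence

$$\mathrm{Pred}_k\ge\max\big\{\tfrac12\sigma_ky_k,\ |\psi_k(s_k)|\big\}. \tag{2.5}$$

**Algorithm 2.1** (Conic trust-region algorithm).

*Step 0.* Choose $x_1$, $\Delta_1>0$, $\sigma_0>0$, $\tau\in(0,1)$, $0\le\mu<\eta<1$ and $0<\xi_1<1<\xi_2$. Set $k=1$.

*Step 1.* If $\zeta_k=0$, stop. Otherwise choose $B_k$ and $h_k$.

*Step 2.* Compute $\theta_k$ by (2.1) and a solution $s_k$ of (2.2).

*Step 3.* Compute $\sigma_k$ by (2.4), and then $\rho_k$.

*Step 4.* Set $x_{k+1}=x_k+s_k$ if $\rho_k>\mu$, and $x_{k+1}=x_k$ otherwise. Set

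$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,\xi_2\|s_k\|\}&\text{if }\rho_k\ge\eta,\\ \xi_1\|s_k\|&\text{otherwise.}\end{cases}$$

*Step 5.* Increase $k$ by one and return to step 1.

Lemma 3.3 below shows that $\mathrm{Pred}_k>0$. Hence $s_k\ne0$, and the radii stay positive.

## 3. Global convergence

We work under the following assumption.

**Assumption 3.1.** The bounds (1.4) hold. On a convex set containing all $x_k$ and $x_k+s_k$,

$$\|g(x)-g(x')\|+\sum_{i=1}^m\|\nabla c^{(i)}(x)-\nabla c^{(i)}(x')\|\le L\|x-x'\|.$$

There are constants $F$, $G\ge1$ and $\Delta_{\max}$ such that $|f_k-f_j|\le F$, $\|g_k\|\le G$ and $\Delta_k\le\Delta_{\max}$ for all $j,k$.

The bounds (1.4) restrict nothing by themselves: one can always take $\gamma_k=1-\eta$ and use running maxima for the other sequences. The remaining requirements hold if $f$ and $c$ are $C^2$ and $\{x_k\}$ is bounded, because the radius grows only after an accepted step.

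In this section $C$, $C_1$ and $C_2$ are positive constants that depend only on the scalar parameters in step 0 and on $\|c_1\|_1$, $F$, $G$, $L$ and $\Delta_{\max}$. The value of $C$ may change from line to line. We write

$$S=\{k:\rho_k\ge\eta\},\qquad D_k=\phi_{\sigma_k}(x_k)-\phi_{\sigma_k}(x_{k+1})\ge0,\qquad r_k=\frac{\kappa_k}{M_k}=\frac{\gamma_k}{\kappa_k\beta_k+H_k}.$$

The sequences $r_k$ and $1/M_k$ are nonincreasing. Also $1/M_k\le r_k\le1/(\kappa_k\beta_k)\le1$.

We begin with four lemmas. The first uses the familiar device of dividing the merit function by the penalty parameter [1,21].

**Lemma 3.2.** Under assumption 3.1,

$$\sigma_k\le C_1\kappa_k\beta_k,\qquad \sum_k\frac{D_k}{\sigma_k}\le C,\qquad \sum_{k\in S}y_k\le C. \tag{3.1}$$

*Proof.* The vector $p_k$ is feasible and $|h_k^{\mathrm T}p_k|\le\tau$. Therefore (2.3) gives

$$\psi_k(s_k)\le\psi_k(p_k)\le\frac{(G+\Delta_{\max})\beta_k}{(1-\tau)^2}\|p_k\|\le C\kappa_k\beta_ky_k .$$

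If the penalty parameter increases at iteration $k$, then $\sigma_k\le4\psi_k(s_k)/y_k$. The first bound follows because $\kappa_k\beta_k$ is nondecreasing.

Let $\Phi_k=(f_k-\inf_jf_j)/\sigma_k+\|c_k\|_1\ge0$. Since $\sigma_{k+1}\ge\sigma_k$, we have $\Phi_{k+1}\le\Phi_k-D_k/\sigma_k$. Hence $\sum D_k/\sigma_k\le F/\sigma_0+\|c_1\|_1$. The last bound holds because $D_k\ge\frac12\eta\sigma_ky_k$ for $k\in S$. □

The next estimate is a constrained counterpart of the decrease bound in [23]. It does not require the penalty parameter to be large.

**Lemma 3.3.** Under assumption 3.1, if $0<\varepsilon\le\zeta_k$, then

$$\mathrm{Pred}_k\ge\frac{\tau}{32G}\min\Big\{1,\frac{\sigma_k}{\kappa_k}\Big\}\,\varepsilon\min\Big\{\overline\Delta_k,\frac{\varepsilon}{\beta_k}\Big\}. \tag{3.2}$$

*Proof.* Note that $\varepsilon\le1$, and put $t=\frac18\min\{\overline\Delta_k,\varepsilon/\beta_k\}$. If $\|c_k\|_1\ge\varepsilon^2$, then (2.3) gives $y_k\ge8\tau\varepsilon t/\kappa_k$. If $\|p_k\|\ge\varepsilon t/(2G)$, it gives $y_k\ge\varepsilon t/(2G\kappa_k)$. In both cases (3.2) follows from (2.5).

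Otherwise $\chi_k\ge\varepsilon$ and $\|p_k\|<\varepsilon t/(2G)\le t/2$. Let

$$s=p_k-t\,Z_kZ_k^{\mathrm T}g_k/\chi_k .$$

The two terms are orthogonal, so $\|s\|^2\le\frac54t^2$ and $\|s\|\le\overline\Delta_k/4$. Thus $s$ is feasible for (2.2), $|h_k^{\mathrm T}s|\le\frac14$ and $g_k^{\mathrm T}s\le-\varepsilon t/2$. It follows that

$$\psi_k(s_k)\le\psi_k(s)\le-\tfrac25\varepsilon t+\tfrac{10}9\beta_kt^2\le-\tfrac14\varepsilon t,$$

and (2.5) again gives (3.2). □

The bound on $h_k$ does not make $\psi_k$ first-order accurate on the trust region. However, the error caused by the denominator is a multiple of $\psi_k(s_k)$, which (2.5) controls. This is where the threshold $1-\eta$ enters. The same threshold occurs in Carter's analysis of inexact gradients [3].

**Lemma 3.4.** Under assumption 3.1, if $0<\varepsilon\le\min_{k\le N}\zeta_k$, then

$$\min\{\overline\Delta_k,\Delta_{k+1}\}\ge\varepsilon r_k/C_2\qquad(k\le N). \tag{3.3}$$

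*Proof.* Let $k\le N$, and suppose that $\|s_k\|\le\omega\varepsilon r_k$, where $\omega\in(0,\frac12]$ will be fixed below. Put $z=h_k^{\mathrm T}s_k$. Since $H_kr_k\le\gamma_k$, (1.4) gives

$$|z|\le\|h_k\|\|s_k\|\le1-\eta-\gamma_k/2 .$$

In particular $1-z\ge\eta$, and $\|s_k\|\le\min\{\overline\Delta_k,\varepsilon/\beta_k\}$. From (1.2),

$$\psi_k(s_k)-g_k^{\mathrm T}s_k=z\,\psi_k(s_k)+\frac{s_k^{\mathrm T}B_ks_k}{2(1-z)} .$$

The Lipschitz condition and (2.5) now yield

$$\begin{aligned}\mathrm{Ared}_k&\ge\mathrm{Pred}_k+\psi_k(s_k)-g_k^{\mathrm T}s_k-\tfrac12L(1+\sigma_k)\|s_k\|^2\\&\ge(1-|z|)\,\mathrm{Pred}_k-C(\beta_k+\sigma_k)\|s_k\|^2 .\end{aligned}$$

Since $\sigma_0\le\sigma_k\le C_1\kappa_k\beta_k$,

$$\frac{\beta_k+\sigma_k}{\min\{1,\sigma_k/\kappa_k\}}=\max\Big\{\beta_k+\sigma_k,\ \frac{\kappa_k\beta_k}{\sigma_k}+\kappa_k\Big\}\le C\kappa_k\beta_k .$$

Dividing by $\mathrm{Pred}_k$ and using (3.2), we obtain

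$$\rho_k\ge\eta+\frac{\gamma_k}2-C\kappa_k\beta_k\frac{\|s_k\|}{\varepsilon}\ge\eta+\gamma_k\Big(\frac12-C\omega\Big).$$

Fix $\omega$ so that $C\omega\le\frac12$. Then $k\in S$.

Hence $\Delta_{k+1}>\xi_1\omega\varepsilon r_k$ whenever $k\notin S$, while $\Delta_{k+1}\ge\Delta_k$ for $k\in S$. By induction, $\Delta_k$ and $\Delta_{k+1}$ are both at least $\min\{\Delta_1,\xi_1\omega\}\varepsilon r_k$ for $k\le N$. Finally,

$$\frac1{\overline\Delta_k}\le\frac1{\Delta_k}+\frac{H_k}{\varepsilon}\le\frac1{\Delta_k}+\frac1{\varepsilon r_k},$$

which completes the proof. □

The following counting argument is essentially that of Powell [15].

**Lemma 3.5.** Under the conditions of lemma 3.4,

$$T_N\le C\Big(\frac1\varepsilon+\sum_{k\in S,\ k\le N}\frac1{M_k}\Big). \tag{3.4}$$

*Proof.* Choose $\alpha\in(0,1)$ with $q=\xi_2^\alpha\xi_1^{1-\alpha}<1$. Let $S(k)$ be the number of elements of $S$ not exceeding $k$. If $k\le N$ and $S(k)<\alpha k$, then

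$$\frac{\varepsilon}{C_2M_k}\le\Delta_{k+1}\le\Delta_1\xi_2^{S(k)}\xi_1^{k-S(k)}\le\Delta_1q^k .$$

These indices contribute at most $C/\varepsilon$ to $T_N$.

Let $k_1<k_2<\cdots$ be the other indices up to $N$. Since $S(k_i)\ge\alpha k_i\ge\alpha i$, the $\lceil\alpha i\rceil$th element $j$ of $S$ satisfies $j\le k_i$. Thus $1/M_{k_i}\le1/M_j$. Each $j$ arises from at most $1+1/\alpha$ values of $i$, and (3.4) follows. □

We can now prove the two estimates in (1.6).

**Theorem 3.6.** Under assumption 3.1, if $N$ iterations are performed, then

$$\min\Big\{1,\min_{k\le N}\|c_k\|_1\Big\}\le C/T_N. \tag{3.5}$$

If the run is infinite and $T_N\to\infty$, then $\liminf\|c_k\|=0$.

*Proof.* Let $\varepsilon^2$ be the left side of (3.5), and assume that $\varepsilon>0$. Then $\varepsilon\le\zeta_k$ for $k\le N$. By (2.3) and (3.3),

$$y_k\ge\min\Big\{\varepsilon^2,\frac{\tau\varepsilon}{C_2M_k}\Big\}\ge\frac{\varepsilon^2}{CM_k}.$$

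Lemmas 3.2 and 3.5 give $T_N\le C/\varepsilon^2$. For the last assertion, apply (3.5) to each tail of the run, which is itself a run satisfying assumption 3.1. □

**Theorem 3.7.** Under assumption 3.1, if $N$ iterations are performed, then

$$\min_{k\le N}\zeta_k^2\le C\Lambda_N/T_N. \tag{3.6}$$

In particular, an infinite run has $\liminf(\chi_k+\|c_k\|)=0$ provided that

$$\limsup_{N\to\infty}T_N/\Lambda_N=\infty. \tag{3.7}$$

*Proof.* Let $\varepsilon=\min_{k\le N}\zeta_k$. By lemma 3.5 it suffices to prove

$$\sum_{k\in S,\ k\le N}\frac{\varepsilon^2}{M_k}\le C\Lambda_N. \tag{3.8}$$

Divide these indices into $S'$, where $\sigma_k\|c_k\|_1\ge1$, and $S''$, where $\sigma_k\|c_k\|_1<1$.

For $k\in S'$ we have $\|c_k\|_1\ge1/(C_1\kappa_k\beta_k)\ge1/(C_1M_k)$. Then (2.3) and (3.3) give $y_k\ge\varepsilon/(CM_k)$. By (3.1), $S'$ contributes at most $C$ to (3.8).

For $k\in S''$, lemmas 3.3 and 3.4 and the inequality $r_k\le1/\beta_k$ give

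$$D_k\ge\eta\,\mathrm{Pred}_k\ge\frac{\min\{\kappa_k,\sigma_k\}\,\varepsilon^2}{CM_k}. \tag{3.9}$$

Let $I_i$ be the set of $k\le N$ for which $\sigma_k$ results from exactly $i$ increases. If $I_i$ is nonempty, let $k_i$ be its first element. On the interval $I_i$ the penalty parameter has a constant value $\sigma\ge2^i\sigma_0$. If $k'$ and $k''$ are the first and last elements of $I_i\cap S''$, then

$$\sum_{k\in I_i\cap S''}D_k\le\phi_\sigma(x_{k'})-\phi_\sigma(x_{k''+1})\le F+\sigma\|c_{k'}\|_1\le F+1 .$$

Together with (3.9), this shows that

$$\sum_{k\in I_i\cap S''}\frac{\varepsilon^2}{M_k}\le C\Big(2^{-i}+\frac1{\kappa_{k_i}}\Big).$$

It remains to bound $\sum_i1/\kappa_{k_i}$. The indices with $\kappa_{k_i}\ge2^{i/2}$ contribute at most a constant. Let $J$ be the set of the other indices. For $i\in J$, lemma 3.2 gives $2^i\sigma_0\le C_12^{i/2}\beta_{k_i}$. Consequently, for every $k\le N$,

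$$\big|\{i\in J:k_i\le k\}\big|\le C(1+\log\beta_k)=C\Big(1+\sum_{j=1}^k\log\frac{\beta_j}{\beta_{j-1}}\Big).$$

Since $1/\kappa_k$ is nonincreasing and at most one, summation by parts gives $\sum_{i\in J}1/\kappa_{k_i}\le C\Lambda_N$. This proves (3.8) and (3.6). The last assertion follows because every $\zeta_k$ in an infinite run is positive. □

Under further conditions the lower limits become limits, by the standard argument of [5, section 6.4].

**Theorem 3.8.** Let an infinite run satisfy assumption 3.1, with $\mu>0$ and $T_N\to\infty$. If $\{\kappa_k\}$ and $\{\|h_k\|\Delta_k\}$ are bounded, then $c_k\to0$. If $\{\beta_k\}$ and $\{(A_k^{\mathrm T}A_k)^{-1}\}$ are also bounded, then $\chi_k\to0$.

*Proof.* A nonnegative sequence $u_k$ with lower limit zero converges to zero if

$$\sum_{k:\,u_k\ge\varepsilon}|u_{k+1}-u_k|<\infty\qquad\text{for every }\varepsilon\in(0,1), \tag{3.10}$$

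because it can then pass from above $2\varepsilon$ to below $\varepsilon$ only finitely often. For $u_k=\|c_k\|_1$ and $u_k=\chi_k$, only accepted steps contribute to (3.10). Our hypotheses give $\Delta_k=O(\overline\Delta_k)$.

An accepted step has $D_k\ge\frac12\mu\sigma_ky_k$. By (3.1), $y_k$ is therefore summable over accepted steps. If $\|c_k\|_1\ge\varepsilon$, then $\Delta_k=O(y_k)$ by (2.3), and

$$\big|\|c_{k+1}\|_1-\|c_k\|_1\big|\le y_k+\tfrac12L\Delta_k^2=O(y_k).$$

Hence (3.10) and theorem 3.6 give $c_k\to0$.

Under the additional hypotheses, $\sigma_k$ and $\Lambda_N$ are bounded. Thus $\sum D_k<\infty$, and $\liminf\chi_k=0$ by theorem 3.7. The minimum in $\chi_k=\min_\lambda\|g_k+A_k\lambda\|$ is attained at uniformly bounded multipliers, so $|\chi_{k+1}-\chi_k|=O(\|s_k\|)$. For an accepted step with $\chi_k\ge\varepsilon$, lemma 3.3 gives $\|s_k\|=O(D_k)$. This proves (3.10) for $\chi_k$. □

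**Remarks.**

(1) Under the hypotheses of [18] with $\delta<1-\eta$, take $\gamma_k=1-\eta-\delta$, $H_k=0$ and constant $\kappa_k,\beta_k$. Then $O(\varepsilon^{-2})$ iterations give $\chi_k\le\varepsilon$ and $\|c_k\|_1\le\varepsilon^2$. Both residuals tend to zero if $\mu>0$.

(2) If the other sequences are constant, (3.7) allows any one of
$$\|(A_k^{\mathrm T}A_k)^{-1}\|=O(k\log k),\qquad \|h_k\|=O(k\log k),\qquad \|B_k\|=o(k).$$

(3) The proofs of (3.5) and (3.6) use assumption 3.1 only for the first $N$ iterations and the resulting point $x_{N+1}$.

## 4. Sharpness of the conditions

In this section $\tau,\mu,\eta,\xi_1,\xi_2,\sigma_0$ and the four sequences in (1.4) are given, unless stated otherwise. We choose the problem, the starting point, the initial radius and the models. All our runs have $\|h_k\|\Delta_k\le1-\eta$ and full-rank Jacobians, so they are runs of the method of [18]. The use of Hermite interpolation to build examples follows Cartis, Gould and Toint [4].

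**Theorem 4.1.** If $\sum1/M_k<\infty$, then there is an infinite run with $n=2$ and $m=1$ that satisfies assumption 3.1 and has $c_k\ge1$ for all $k$.

*Proof.* We construct the radii, then the problem, and then the models.

*The radii.* Let $K=\max\{1,2\sigma_0/\tau\}$, $a_1=1$ and $\Delta_1=K$. Define

$$R_k=\gamma_k\min\Big\{\frac{a_k}{\beta_k},\frac1{H_k}\Big\},\qquad a_{k+1}=\max\Big\{\frac1{\kappa_{k+1}},\ a_k-\Delta_k\Big\}.$$

If $\xi_1\Delta_k<KR_k$, put $k$ in a set $E$ and let $\Delta_{k+1}=\xi_2\Delta_k$. Otherwise let $\Delta_{k+1}=\xi_1\Delta_k$. By induction, $a_k$ and $R_k$ are nonincreasing, and

$$1/\kappa_k\le a_k\le1,\qquad KR_k\le\Delta_k\le\Delta_{\max}:=K\xi_2/\xi_1 .$$

We claim that $\sum a_k\Delta_k<\infty$. Let $k\in E$. If $a_k\le2/\kappa_k$, then

$$a_k\Delta_k\le Ka_kR_k/\xi_1\le 8K/(\xi_1M_k).$$

If $a_k>2/\kappa_k$, then, since $\Delta_k<Ka_k/\xi_1$,

$$a_k-a_{k+1}\ge\min\{a_k/2,\Delta_k\}\ge\xi_1\Delta_k/(2K).$$

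Hence $\sum_{k\in E}a_k\Delta_k<\infty$. Moreover, $a_{k+1}\Delta_{k+1}$ is at most $\xi_2a_k\Delta_k$ for $k\in E$ and at most $\xi_1a_k\Delta_k$ for $k\notin E$. Summing these inequalities proves the claim.

*The problem.* Put $t_1=0$, $t_{k+1}=t_k+\tau\Delta_k$ and $Y_k=\tau a_k\Delta_k$. Let $P$ be the piecewise cubic Hermite interpolant of

$$P(t_k)=\Delta_{\max}+\sum_{j\ge k}Y_j,\qquad P'(t_k)=-a_k .$$

On $[t_k,t_{k+1}]$ we have $|P''|\le4(a_k-a_{k+1})/(\tau\Delta_k)\le4/\tau$. Extend $P$ to a $C^1$ function on $\mathbb R$ that is affine outside $[0,\sup t_k)$. Then $P'$ is Lipschitz continuous. Define

$$c(x)=P(x^{(1)}),\qquad f(x)=-\lambda c(x),\qquad \lambda=(2-\eta)\sigma_0/2,$$

and start at $x_1=0$.

*The models.* Suppose that $x_k^{(1)}=t_k$, that the radius is $\Delta_k$, and that $\sigma_{k-1}=\sigma_0$. Then $\zeta_k=1$ and $\Delta_k\le\|b_k\|=c_k/a_k\le\kappa_kc_k$. Put $d=(\tau,\sqrt{1-\tau^2})^{\mathrm T}$. For $0\le z\le1-\eta$ and $0\le2u<1-z$, take

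$$h_k=-\frac{z}{\Delta_k}\,d,\qquad B_k=-\frac{2\lambda a_ku(1+z)}{\tau\Delta_k}\,e_1e_1^{\mathrm T}.$$

The linear constraint in (2.2) is $s^{(1)}=\tau\Delta_k$, and $y_k=Y_k$. On the feasible set,

$$\psi_k(s)=\frac{\lambda Y_k}{1+z}(W-uW^2),\qquad W=\frac{1+z}{1+z\,d^{\mathrm T}s/\Delta_k}\in\Big[1,\frac{1+z}{1-z}\Big].$$

On this interval,

$$W-uW^2-(1-u)=(W-1)\big(1-u(W+1)\big)\ge0 .$$

Therefore $s_k=\Delta_kd$ solves (2.2), with value $\lambda Y_k(1-u)/(1+z)$.

If $R_k=\gamma_k/H_k$, choose $z=1-\eta$ and $u=0$. The bound on $h_k$ in (1.4) holds because $H_k\Delta_k\ge\gamma_k$. Otherwise choose $z=1-\eta-\gamma_k$ and $u=\gamma_k/(2-\eta)$. Then $2u<1-z$, and

$$\|B_k\|<\frac{2\sigma_0a_k\gamma_k}{\tau KR_k}\le\beta_k .$$

In both cases $\psi_k(s_k)=\sigma_0Y_k/2$, so $\sigma_k=\sigma_0$. Also

$$\mathrm{Ared}_k=(\sigma_0-\lambda)Y_k=\eta\sigma_0Y_k/2,$$

which gives $\rho_k=\eta$.

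Use these models when $k\in E$. When $k\notin E$, increase $u$ slightly. The strict inequalities $2u<1-z$ and $\|B_k\|<\beta_k$ persist, the penalty parameter is unchanged, and $\mu<\rho_k<\eta$. In either case the step is accepted and the algorithm produces the prescribed $t_{k+1}$ and $\Delta_{k+1}$. The values $f_k$, $g_k$ and $\Delta_k$ are bounded, and $c_k\ge\Delta_{\max}\ge1$. □

The factor $\Lambda_N$ reflects a different way to fail. A large $B_k$ can force an increase of the penalty parameter, after which a step that undoes earlier progress in $f$ becomes acceptable.

To show this, we use the problem

$$\min\ -t\quad\text{s.t.}\quad w-u^2=0,\qquad x=(t,u,w). \tag{4.1}$$

Here $\|A\|\ge1$ and $g=-e_1$ is orthogonal to $A$. Hence $\chi_k=\zeta_k=1$ at every iterate.

At a feasible point, take $h_k=ze_1/\Delta_k$ and $B_k=-\beta e_1e_1^{\mathrm T}$, with $0\le z<1$ and $\beta\ge0$. Then $\psi_k=-W-\beta W^2/2$, where $W=s^{(1)}/(1-h_k^{\mathrm T}s)$ ranges over $[-\Delta_k/(1+z),\Delta_k/(1-z)]$. The solution is $s_k=\Delta_ke_1$, which we call an *axis step*. It preserves feasibility and the penalty parameter. It has $\rho_k=1$ if $z=\beta=0$, and in general

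$$\rho_k\le\frac{1-z}{1+\beta\Delta_k/2}. \tag{4.2}$$

**Theorem 4.2.** Suppose that $\{\kappa_k\}$ is bounded, $T_N\to\infty$ and $T_N=O(\Lambda_N)$. Then problem (4.1) has an infinite run with bounded iterates that satisfies assumption 3.1.

*Proof.* Replacing $\kappa_k$ by $1$ changes $M_k$ by a bounded factor. We may therefore assume that $\kappa_k=1$, $r_k=1/M_k$ and

$$T_k\le C_0(1+\log\beta_k)\quad\text{for all }k. \tag{4.3}$$

Call the axis step with $z=\beta=0$ an *expansion*. It multiplies the radius by $\xi_2$. If $\Delta_k>2r_k/\eta$, then by (4.2) the axis step with

$$z=\min\{1-\eta,\ 1-\eta-\gamma_k+H_k\Delta_k\},\qquad\beta=\beta_k$$

has $\rho_k<\eta$. Call this step a *contraction*. It multiplies the radius by $\xi_1$. Both steps respect (1.4).

Let $\Theta\ge\max\{4,2/\eta\}$ be a large constant. We next define a *return*, which consists of two steps with $h_k=0$. It starts at a feasible point with radius at least $\Theta$ and penalty parameter $\sigma$. Put $\alpha=(2\sigma)^{-1/2}$.

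For the first step let

$$\hat s=(1,\alpha,2u\alpha)^{\mathrm T},\qquad B_k=e_1e_1^{\mathrm T}+I-\hat s\hat s^{\mathrm T}/\|\hat s\|^2 .$$

This matrix is positive definite, $\|B_k\|\le2$, $B_k\hat s=-g_k$ and $A_k^{\mathrm T}\hat s=0$. Hence $s_k=\hat s$. We get $\mathrm{Pred}_k=\mathrm{Ared}_k=\frac12$, and the new constraint value is $-\alpha^2$.

For the second step let

$$q=e_1+(1+\Theta/2)\alpha^{-2}A_k,\qquad B_k=qq^{\mathrm T}+e_2e_2^{\mathrm T}.$$

On the plane $A_k^{\mathrm T}s=\alpha^2$,

$$\psi_k(s)=-s^{(1)}+\tfrac12\big(s^{(1)}+1+\Theta/2\big)^2+\tfrac12\big(s^{(2)}\big)^2 .$$

Hence $s_k=(-\Theta/2,0,\alpha^2)^{\mathrm T}$ and $\psi_k(s_k)=(\Theta+1)/2$. Rule (2.4) gives $\sigma_k=2(\Theta+1)\sigma$. Thus $\mathrm{Pred}_k=(\Theta+1)/2$ and $\mathrm{Ared}_k=\Theta/2+1$, and the new point is feasible.

The value of $\alpha$ at least halves from one return to the next. So, starting from $x_1=0$, the quantities $u$, $w$ and $A$ stay bounded independently of $\Theta$. For large $\Theta$, both steps therefore have length at most $\Theta$, and $\theta_k=1$ in the second step, as was used above. A return does not decrease the radius, and it decreases $t$ by $\Theta/2-1\ge\Theta/4$.

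Take $\Delta_1=\Theta$. For $j=1,2,\dots$ perform the following cycle.

(a) While $T_k<j\Theta$, contract if $\Delta_k>2r_k/\eta$, and expand otherwise.

(b) While $\Delta_k<\Theta$, expand.

(c) While $t>0$, perform a return.

Each cycle is finite and begins with $-\Theta/2\le t\le0$. The radii never exceed $\xi_2\Theta$. During (a) we have $\Delta_{k+1}\le\xi_1\Delta_k+2\xi_2r_k/\eta$, and the $r_k$ sum to at most $\Theta+1$. During (b) the radii increase geometrically. Hence (a) and (b) increase $t$ by at most $C'\Theta$, where $C'$ is independent of $j$ and $\Theta$. The iterates are therefore bounded, and each cycle contains at most $4C'+1$ returns.

It remains to check that $\|B_k\|\le\beta_k$ in stage (c). In cycle $j$ we have $\sigma\le\sigma_0(2\Theta+2)^{(4C'+1)j}$. Consequently $\log\|B_k\|\le C''j\log\Theta$, with $C''$ independent of $j$ and $\Theta$. On the other hand, $T_k\ge j\Theta$ and (4.3) give $\log\beta_k\ge j\Theta/C_0-1$. For sufficiently large $\Theta$ the required bound holds for all $j$. □

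**Corollary 4.3.** Fix the sequences in (1.4), and consider all infinite runs satisfying assumption 3.1.

(i) All these runs have $\liminf\|c_k\|=0$ if and only if $\sum1/M_k=\infty$.

(ii) If $\{\kappa_k\}$ or $\{\Lambda_N\}$ is bounded, all these runs have $\liminf\zeta_k=0$ if and only if (3.7) holds.

(iii) Let $\kappa_k=k^a$, $\beta_k=k^b$, $H_k=k^p$ and $\gamma_k=(1-\eta)k^{-q}$, with $a,b,p,q\ge0$. Put

$$e=a+q+\max\{a+b,\,p\}.$$

If $a>0$ or $b=0$, all these runs have $\liminf\zeta_k=0$ exactly when $e\le1$. If $a=0$ and $b>0$, this holds exactly when $e<1$.

*Proof.* Part (i) combines theorems 3.6 and 4.1. Sufficiency in (ii) is theorem 3.7. If (3.7) fails, then $T_N=O(\Lambda_N)$. When $T_N$ is bounded, theorem 4.1 applies. Otherwise $\Lambda_N$ is unbounded, so $\kappa_k$ is bounded and theorem 4.2 applies.

In (iii), $M_k$ has order $k^e$. The sequence $\Lambda_N$ is bounded in the first case and has order $\log N$ in the second. □

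In particular, theorem 4.2 applies with $\kappa_k=1$, $\beta_k=k$, $H_k=0$ and $\gamma_k=1-\eta$. It gives a bounded run with $h_k=0$, $\|B_k\|\le k$ and $\chi_k=1$. This contradicts remark (1) in [18, section 3].

We close with three examples.

**Example 4.4** (The threshold $1-\eta$). Start (4.1) at the origin. Take axis steps with $\beta=1$, choosing $z_k\in[0,1-\eta)$ so that $1-z_k<\eta(1+\Delta_k/2)$. By (4.2), $\Delta_{k+1}=\xi_1\Delta_k$ for all $k$. The iterates therefore converge, although $\chi_k=1$.

All hypotheses of [18, theorem 3.6] hold for any $\delta\ge1-\eta$. Together with remark (1) in section 3, this shows that the theorem is true exactly when $\delta<1-\eta$. The step that fails in its proof is the relation $\mathrm{Ared}_k=\mathrm{Pred}_k+o(\Delta_k)$, which does not follow from (1.3).

**Example 4.5** (The dependence on $\kappa$ and $\varepsilon$). For constant sequences, (3.6) bounds the number of iterations by a multiple of $\kappa^2\varepsilon^{-2}$. This order is attained.

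Fix $\kappa\ge1$ and $0<\varepsilon\le\tau$. Put $r=\varepsilon/\kappa$, $\Delta_1=1$, $B_k=0$ and $h_k=0$. If $\Delta_k<r$, define $\hat\rho_k=1$ and $\Delta_{k+1}=\xi_2\Delta_k$. Otherwise define $\hat\rho_k=(\mu+\eta)/2$ and $\Delta_{k+1}=\xi_1\Delta_k$. Then

$$\xi_1r\le\Delta_k\le\xi_1^{k-1}+\xi_2r .$$

Let $t_1=0$ and $t_{k+1}=t_k+\Delta_k$. Let $P$ and $Q$ be the piecewise cubic Hermite interpolants determined by

$$P(t_k)=r\Delta_k,\qquad P'(t_k)=-r,\qquad Q(0)=0,\qquad Q'(t_k)=0,$$

$$Q(t_k)-Q(t_{k+1})=\sigma_0r\,(\hat\rho_k\Delta_k-\Delta_k+\Delta_{k+1}),$$

extended affinely to negative arguments. Their second derivatives are $O(r/\Delta_k)=O(1)$, uniformly in $\kappa$ and $\varepsilon$. Take

$$f(x)=Q(x^{(1)})+x^{(2)},\qquad c(x)=P(x^{(1)})-x^{(2)}/\kappa .$$

At $x_k=(t_k,0)$ we have $\|b_k\|\le\varepsilon\Delta_k$, so $\theta_k=1$. On the linearized constraint, $\psi_k(s)=\varepsilon(\Delta_k-s^{(1)})$. Hence $s_k=\Delta_ke_1$, $\sigma_k=\sigma_0$ and $\rho_k=\hat\rho_k$. Moreover,

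$$\|A_k\|\ge1/\kappa,\qquad \chi_k=\varepsilon/\sqrt{1+\varepsilon^2},\qquad |f_k|=O(r+kr^2).$$

Thus $\zeta_k\ge\varepsilon/\sqrt2$ for $\lceil\kappa^2\varepsilon^{-2}\rceil$ iterations, during which the constants of assumption 3.1 are independent of $\kappa$ and $\varepsilon$.

**Example 4.6** (The condition $\mu>0$). Yuan [22] showed that $\mu=0$ can destroy convergence of the gradients in the unconstrained case. The same happens to the constraint values here. Let $\mu=0$, $\sigma_0=1$, $x=(t,u,v,w)$ and

$$c=w+t^2,\qquad f=u^2-c,\qquad h_k=0,\qquad B_k=4e_2e_2^{\mathrm T}-2A_kA_k^{\mathrm T}.$$

If $c_k\in\{0,1\}$ and $\theta_k=1$, then $\psi_k(s)=2us^{(2)}+2(s^{(2)})^2$ on the feasible set of (2.2). Every feasible $s$ with $s^{(2)}=-u/2$ is therefore a solution. It has $\mathrm{Ared}_k=3u^2/4$ and $\mathrm{Pred}_k=c_k+u^2/2$, so it is accepted.

Start at $(0,\xi_1,0,0)$ with $\Delta_1=3/\tau$, and select solutions as follows.

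- If $c_k=0$ and $\Delta_k\ge3/\tau$, take $s_k=(1-2t,\,-u/2,\,0,\,-2t(1-2t))$. Then $t$ switches between $0$ and $1$, and $c_{k+1}=1$.
- If $c_k=1$, take $s_k=(0,-u/2,0,-1)$. Then $c_{k+1}=0$ and $\Delta_{k+1}\ge\xi_1$.
- Otherwise take $s_k=(0,-u/2,s^{(3)},0)$, with $\|s_k\|=\Delta_k$ and $vs^{(3)}\le0$. Then $\Delta_{k+1}=\xi_2\Delta_k$.

The iterates and matrices are bounded and $\|A_k\|\ge1$, yet $c_k=1$ infinitely often. Hence theorem 3.8 needs $\mu>0$, and so does [18, theorem 3.5].

## 5. Discussion

Under assumption 3.1, the single quantity $M_k$ determines whether the conic trust-region method must approach feasibility along a subsequence. It also decides the corresponding question for the KKT residual whenever $\Lambda_N$ is bounded. The results need no change to the penalty rule or the radius rule of [18]. For implementations that enforce only (1.3), example 4.4 shows that $\eta$ should be chosen below $1-\delta$.

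Several questions remain. We have not settled whether (3.7) is necessary when $\kappa_k$ and $\Lambda_N$ are both unbounded, a case that does not occur for power laws. In general we obtain lower limits, and we prove full limits only under the extra conditions of theorem 3.8. The problem in theorem 4.1 has Lipschitz derivatives but need not be $C^2$, and its iterates may be unbounded. A weaker condition might therefore suffice for bounded runs on smoother problems. Finally, our criteria concern monotone bounds, and they may be pessimistic when large horizontal vectors occur only rarely.
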